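# Hierarchical Bayes credible balls contain empirical Bayes credible balls

Claude

*Autonomous unpublished manuscript*

Szabó, van der Vaart and van Zanten [15] showed that hierarchical Bayes credible balls, like the empirical Bayes balls of [14], cover polished tail truths when blown up by a large constant. They concluded that in their setting the two methods do not differ. Since both balls are computed from the same data, one can also ask how they lie relative to each other, and what probability a hierarchical Bayesian assigns to the empirical Bayes ball.

We show that the balls are nested. With probability tending to one the hierarchical ball contains the empirical Bayes ball, and no polished tail or smoothness condition is needed. The ratio of the radii tends to one, but the thin shell between the balls keeps a fixed share of the posterior mass. For a truth of regularity 1/2 in the direct problem, a nominal 95% empirical Bayes ball has limiting posterior probability 88%. For other truths this probability is arbitrarily close to 50%. The main tool is a Bernstein–von Mises theorem for the regularity parameter that is uniform over all of $\ell^2$. Earlier work is discussed in the last section.

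## 1. Two credible balls

We observe $X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i$ for $i\ge1$, where $\theta_0\in\ell^2$, the $Z_i$ are independent standard normal, and $C^{-1}i^{-p}\le\kappa_i\le Ci^{-p}$ for some $p\ge0$. Write $Y_i=\sqrt nX_i=\mu_i+Z_i$. Under the prior $\Pi_\alpha=\bigotimes_iN(0,i^{-1-2\alpha})$ the posterior distribution is $\bigotimes_iN(\hat\theta_{\alpha,i},t_i(\alpha))$, with
$$
w_i(\alpha)=\frac{n\kappa_i^2}{n\kappa_i^2+i^{1+2\alpha}},\qquad \hat\theta_{\alpha,i}=\frac{w_i(\alpha)X_i}{\kappa_i},\qquad t_i(\alpha)=\frac{w_i(\alpha)}{n\kappa_i^2}.
$$
Up to a constant, the marginal log-likelihood is
$$
\ell(\alpha)=\frac12\sum_{i\ge2}\bigl(\log(1-w_i(\alpha))+w_i(\alpha)Y_i^2\bigr).
$$

Fix $A\in(0,\infty]$ and $\gamma\in(0,1/2)$, and set $z=\Phi^{-1}(1-\gamma)>0$. The empirical Bayes method uses $\Pi_{\hat\alpha}(\cdot\mid X)$, where $\hat\alpha$ maximizes $\ell$ over $[0,A]$. (At $0$ and $\infty$ we define $\ell$ as an upper limit. The credible set used there is irrelevant.)

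The hierarchical method uses the prior $\Pi=\int_0^A\Pi_\alpha\lambda(\alpha)\,d\alpha$. We assume that $\lambda$ is positive and continuously differentiable on $(0,A)$, and that for some $c$,
$$
|(\log\lambda)'(\alpha)|\le c(\alpha+1/\alpha)^c,\qquad\int_0^A\alpha^{-1/2}\lambda(\alpha)\,d\alpha<\infty.\tag{1.1}
$$
Uniform, exponential and inverse gamma densities qualify.

Let $\hat\theta^E=\hat\theta_{\hat\alpha}$ and $\hat\theta^H$ be the two posterior means. Let $r_E$ and $r_H$ be the radii of the balls around them that have mass $1-\gamma$ under $\Pi_{\hat\alpha}(\cdot\mid X)$ and $\Pi(\cdot\mid X)$, respectively. The credible balls with blow-up factor $L$ are
$$
C^E(L)=\{\theta:\|\theta-\hat\theta^E\|\le Lr_E\},\qquad C^H(L)=\{\theta:\|\theta-\hat\theta^H\|\le Lr_H\}.
$$

Put $s=s(\alpha)=1+2\alpha+2p$. The effective dimension is $k=k(\alpha)=n^{1/s}$, and $\hat k=k(\hat\alpha)$. Let
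$$
a_n=(\log n)^{2/3},\qquad I_n=\bigl[1/\log n,\ a_n\wedge(A-1/\log n)\bigr].
$$
We say that a statement holds *with high probability on* an event $\Omega_n$ if
$$
\sup_{\theta_0\in\ell^2}P_{\theta_0}(\Omega_n\text{ occurs and the statement fails})\to0.
$$
Throughout, $\varepsilon\in(0,1/100]$ is arbitrary but fixed.

**Theorem 1.1.** *With high probability on $\{\hat\alpha\in I_n\}$, simultaneously for all $L\ge1$,*
$$
C^E\bigl(L(1+\hat k^{-1/2-\varepsilon})\bigr)\subset C^H(L)\subset C^E\bigl(L(1+\hat k^{-1/4+\varepsilon})\bigr).\tag{1.2}
$$
*If $A=\infty$, then $P_{\theta_0}(\hat\alpha\in I_n)\to1$ for every $\theta_0\in\ell^2$ that has a nonzero coordinate other than the first. Hence (1.2) holds with probability tending to one for all such $\theta_0$.*

*Proof.* By the triangle inequality, (1.2) follows from
$$
2\hat k^{-1/2-\varepsilon}\le r_H/r_E-1\le\tfrac12\hat k^{-1/4+\varepsilon},\tag{1.3}
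$$
$$
\|\hat\theta^H-\hat\theta^E\|\le\tfrac12(r_H-r_E).\tag{1.4}
$$
These are part of Theorem 4.1. The assertion about $\hat\alpha$ is Lemma 2.2(ii). ∎

Thus for $A=\infty$ the hierarchical ball asymptotically covers at least as often as the empirical Bayes ball, at every such truth and with the same blow-up factor. Conversely, whenever it covers, so does the empirical Bayes ball enlarged by a factor $1+o(1)$. We make no statement about the case that $\hat\alpha$ is within $1/\log n$ of a finite bound $A$, and we do not claim that the exponent $1/4$ is optimal.

## 2. The marginal likelihood

We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le(\log n)^Cb$, for large $n$. The two-sided versions are $\asymp$ and $\simeq$. Unless a particular truth is under discussion, the constants do not depend on $\theta_0$, the data or $\alpha$. For $\alpha\le2a_n$ we have $k\ge\exp((\log n)^{1/3}/5)$, so every positive power of $k$ dominates every power of $\log n$.

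Set $g_i=2\log i$ and $v_i=w_i(1-w_i)$. With derivatives taken in $\alpha$, and $m\ge1$,
$$
w_i\asymp1\wedge(k/i)^s,\qquad w_i'=-g_iv_i,\qquad|v_i'|\le g_iv_i,\qquad|w_i^{(m)}|\lesssim g_i^mv_i.
$$
For $0<\alpha\le2a_n$ and fixed $m\ge0$,
$$
\sum g_iw_i^2\gtrsim k\log k,\qquad\sum g_i^mw_i^2\preceq k.\tag{2.1}
$$
Under $\Pi_\alpha(\cdot\mid X)$ the variable $\|\theta-\hat\theta_\alpha\|^2$ has mean $V=\sum t_i$ and variance $\sigma^2=2\sum t_i^2$. Put $t=k^{2p}/n$. For $1/(2\log n)\le\alpha\le2a_n$,
$$
\begin{gathered}
\sum g_i^mw_i\preceq k,\qquad\max_it_i\lesssim t,\qquad V\simeq-V'\simeq kt,\\
|V''|\preceq kt,\qquad\sigma^2\simeq kt^2,\qquad|(\sigma^2)'|\preceq kt^2.
\end{gathered}\tag{2.2}
$$
The upper bounds follow by comparing the sums over $i>k$ with $\int_1^\infty(\log x)^mx^{-1-c}dx=m!\,c^{-m-1}$, where $c\ge1/\log n$. The lower bound in (2.1) comes from the indices $i\le k$. Those in (2.2) come from the block
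$$
B=\{i:k\le i\le k(1+1/\log n)\},
$$
on which $w_i\asymp1-w_i\asymp1$.

Let $\delta=(\log n)^{-2}$, and partition $(0,a_n]$ into at most $(\log n)^3$ intervals of length at most $\delta$, called *windows*. For a window $W$ that meets $I_n$, let $W^+\subset(0,A)$ be its closed $\delta$-neighborhood. On $W$ and $W^+$ the functions $k$ and $t$ are constant up to factors $1+o(1)$. When working in a window we evaluate $k$, $t$ and $B$ at a fixed point of it.

The first lemma is deterministic. It applies to any sequence $Y$ with $\sum i^{-1-\eta}Y_i^2<\infty$ for all $\eta>0$. This condition holds almost surely and justifies termwise differentiation.

**Lemma 2.1.** *Suppose that $W$ meets $I_n$ and contains a maximizer $\hat\alpha$ of $\ell$ over $(0,A)$. Then for each $m\ge1$, uniformly on $W^+$,*
$$
|\ell^{(m)}(\alpha)|\preceq k,\qquad\|\hat\theta^{(m)}_\alpha\|^2\preceq kt.
$$
*Moreover, $\|\hat\theta_\alpha-\hat\theta_{\hat\alpha}\|\le n^2(1+\alpha^{-1/2})$ for all $\alpha\in(0,A)$ and large $n$.*

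*Proof.* We have $2\ell'=\sum g_iw_i-Q$ for $Q=\sum g_iv_iY_i^2$. Let $a$ be the left endpoint of $W^+$. Since $\ell(a-2\delta)\le\ell(\hat\alpha)$, (2.2) gives $\int_{a-2\delta}^{\hat\alpha}Q\preceq\delta k$. Hence $Q(\alpha_1)\preceq k$ for some $\alpha_1\in[a-2\delta,a-\delta]$.

Let $\alpha\in W^+$. If $i\le n^2$, then $v_i(\alpha)\lesssim v_i(\alpha_1)$ and $g_i\preceq1$. If $i>n^2$, then $v_i(\alpha)\asymp n\kappa_i^2i^{-1-2\alpha}$, so that $v_i(\alpha)\lesssim e^{-\delta g_i}v_i(\alpha_1)$, while $g_i^{m-1}e^{-\delta g_i}\preceq1$. Therefore
$$
\sum g_i^mv_i(\alpha)Y_i^2\preceq Q(\alpha_1)\preceq k.
$$
The first two assertions now follow from (2.2) and
$$
|\ell^{(m)}|\lesssim\sum g_i^m(w_i+v_iY_i^2),\qquad\|\hat\theta_\alpha^{(m)}\|^2\lesssim\sum t_ig_i^{2m}v_iY_i^2.
$$

Because $1-w_i\gtrsim1/n$, we have $\ell(\alpha)\le\ell(\hat\alpha)\lesssim nQ(\hat\alpha)\preceq n^2$ for every $\alpha\in(0,A)$. As $t_i\le1$,
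$$
\sum_{i\ge2}\hat\theta_{\alpha,i}^2\le\sum_{i\ge2}w_iY_i^2\le2\ell(\alpha)+\sum_{i\ge2}n\kappa_i^2i^{-1-2\alpha}\preceq n^2+n/\alpha.
$$
The first coordinate of $\hat\theta_\alpha$ does not depend on $\alpha$, so the last assertion follows. ∎

Next decompose the score as $2\ell'=F-S-N$, where
$$
F=\sum g_iw_i^2,\qquad S=\sum g_iv_i\mu_i^2=\sum g_iw_i^2i^{1+2\alpha}\theta_{0,i}^2,\qquad N=\sum g_iv_i(Y_i^2-\mathrm EY_i^2).
$$

**Lemma 2.2.** (i) *With high probability, $|N|+|N'|\le k^{-1/4}(k+S)$ for all $\alpha\in(0,a_n]$.*

(ii) *If $\theta_{0,j}\ne0$ for some $j\ge2$, then $P_{\theta_0}(1/\log n\le\hat\alpha\le a_n)\to1$.*

*Proof.* (i) For $\alpha,\alpha'$ in the same window $W$ and fixed $m\ge1$ we have $g_i^mv_i(\alpha)^2\preceq g_iv_i(\alpha')$. This is clear for $i\le n^2$. For $i>n^2$ it follows from $v_i(\alpha)\le i^{2\delta}v_i(\alpha')$ and $v_i(\alpha)\lesssim i^{-1/2}$.

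Since $\operatorname{var}Y_i^2=2+4\mu_i^2$, this and (2.1) give $\operatorname{var}N^{(j)}(\alpha)\preceq k+\inf_WS$ on $W$, for $j=0,1,2$. Bounding a supremum by the value at one point plus the integral of the absolute derivative, we obtain
$$
\mathrm E\sup_W(|N|+|N'|)\preceq(k+\inf_WS)^{1/2}\le k^{-1/2}(k+\inf_WS).
$$
Apply Markov's inequality and sum over the windows.

(ii) For $\alpha\le1/\log n$ we have $k^{2\alpha}\le e^2$, and hence
$$
S\lesssim k\log k\sum\theta_{0,i}^2(1\wedge i/k)=o(k\log k).
$$
By (2.1) and (i), $\ell'>0$ on $(0,1/\log n]$ with probability tending to one.

For $\alpha\ge a_n$, monotonicity of the $w_i$ gives
$$
2\ell(\alpha)-2\ell(a_n/2)\le-\sum\log(1-w_i(a_n/2))-\bigl(w_j(a_n/2)-w_j(a_n)\bigr)Y_j^2.
$$
As $-\log(1-w_i)\lesssim w_i\log n$, the first term is $\preceq k(a_n/2)\le\exp((\log n)^{1/3})$. The subtracted term is $\theta_{0,j}^2j^{1+2a_n}(1+o_P(1))$, which is of larger order. ∎

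## 3. The posterior distribution of the regularity

For a general truth we have no control over the shape of the expected log-likelihood. We show that the noise alone makes the maximum of $\ell$ unique and nearly quadratic.

Let $J=-\ell''(\hat\alpha)$. Let $\pi$ be the posterior density of $u=\sqrt J(\alpha-\hat\alpha)$, and $\varphi$ the standard normal density.

**Theorem 3.1.** *With high probability on $\{\hat\alpha\in I_n\}$, the maximizer is unique, $\hat k^{1/2-\varepsilon}\lesssim J\preceq\hat k$, and, for $M=\hat k^{\varepsilon/4}$,*
$$
\int_{|u|\le M}(1+u^2)|\pi(u)-\varphi(u)|\,du\lesssim\hat k^{-\varepsilon},\qquad\int_{|u|>M}(1+\alpha^{-1/2})\pi(u)\,du\le e^{-\hat k^{\varepsilon/3}}.\tag{3.1}
$$
*In particular, the total variation distance between the posterior distribution of $\alpha$ and $N(\hat\alpha,1/J)$ is $O(\hat k^{-\varepsilon})$.*

The proof applies the following lemma twice, at different scales.

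**Lemma 3.2.** *Let $G$ and $h$ be real functions on a set $E$, where $h$ takes its values in an interval of length $H$. Let $K>0$. For all $x$ outside a set of Lebesgue measure at most $3HK$, every maximizer $a$ of $G+xh$ satisfies*
$$
(G+xh)(a)-(G+xh)(\alpha)\ge\tfrac14K\bigl(h(\alpha)-h(a)\bigr)^2,\qquad\alpha\in E.
$$

*Proof.* We may assume that $\psi(x)=\sup_E(G+xh)$ is finite everywhere, since otherwise it is infinite everywhere and there are no maximizers. The function $\psi$ is convex, and $\psi''$ is a measure of mass at most $H$. By the Hardy–Littlewood maximal inequality, outside a set of measure at most $3HK$ we have $\psi''([x-r,x+r])\le2r/K$ for all $r>0$.

At such $x$ the function $\psi$ is differentiable, and its derivative equals the subgradient $h(a)$. Thus for all $y$,
$$
(G+xh)(\alpha)+yh(\alpha)\le\psi(x+y)\le\psi(x)+yh(a)+y^2/K.
$$
Take $y=K(h(\alpha)-h(a))/2$. ∎

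*Proof of Theorem 3.1.* Fix a window $W$ that meets $I_n$. It suffices to show that the probability that $\hat\alpha\in W$ and the conclusion fails is $\preceq k^{-\varepsilon}$. The upper bound on $J$ is given by Lemma 2.1. We shall find $\Delta\le k^{-1/4+\varepsilon}$ with $J\Delta^2\gtrsim k^\varepsilon$ such that
$$
\ell(\hat\alpha)-\ell(\alpha)=\tfrac12J(\alpha-\hat\alpha)^2(1+O(k^{-\varepsilon})),\qquad|\alpha-\hat\alpha|\le\Delta,\tag{3.2}
$$
$$
\ell(\hat\alpha)-\ell(\alpha)\gtrsim k^\varepsilon,\qquad|\alpha-\hat\alpha|\ge\Delta,\quad\alpha\in(0,A).\tag{3.3}
$$

*Step 1: reduction to one random variable.* Write $(Y_i)_{i\in B}=\sqrt x\,U$ with $\|U\|=1$, and condition on $U$ and $(Y_i)_{i\notin B}$. With $b=|B|\simeq k$, the conditional density of $r=\sqrt x$ is
$$
f(r)\propto r^{b-1}\exp\Bigl(-r^2/2+r\sum_{i\in B}U_i\mu_i\Bigr).
$$
Whatever $\mu$ is, $(\log f)''\ge-5$ for $r\ge\sqrt b/2$. For $r\ge\sqrt{b/2}$ and $0\le y\le1$ this gives $f(r+y)+f(r-y)\ge2e^{-5/2}f(r)$. Integrating over $y$ shows that $f(r)\lesssim1$.

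So $x$ has conditional density $\lesssim b^{-1/2}$ on $[b/2,\infty)$. Unconditionally, $P(x<b/2)\le P(\chi_b^2<b/2)\le8/b$. It therefore suffices to prove the conclusion for all $x>0$ outside a set of Lebesgue measure $\preceq k^{1/2-\varepsilon}$, which may depend on the conditioning variables.

As a function of $x$ the log-likelihood is
$$
\ell=G+xh,\qquad h=\tfrac12\sum_{i\in B}w_iU_i^2,
$$
where $G$ and $h$ do not depend on $x$. The function $h$ is decreasing on $(0,\infty)$, with values in $[0,1/2]$. On $W^+$ it satisfies $-h'\gtrsim1$ and $|h^{(m)}|\preceq1$.

*Step 2: a global bound.* Apply Lemma 3.2 with $E=(0,A)$ and $K=k^{1/2-\varepsilon}$. Outside an admissible set of values of $x$, if $\hat\alpha\in W$, then
$$
\ell(\hat\alpha)-\ell(\alpha)\gtrsim k^{1/2-\varepsilon}(|\alpha-\hat\alpha|\wedge\delta)^2,\qquad\alpha\in(0,A).
$$
This proves uniqueness and the lower bound on $J$. It also proves (3.3) for $\Delta_1=k^{-1/4+\varepsilon}$, and $J\Delta_1^2\gtrsim k^\varepsilon$. The bound $|\ell'''|\preceq k$ is too weak to give (3.2) at this scale, so a further argument is needed.

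*Step 3: the curvature is stable away from a few points.* The function $\chi=-G'/h'$ on $W^+$ does not depend on $x$, and $\ell'=h'\cdot(x-\chi)$. We may assume that some $x>0$ gives a maximizer in $W$. Lemma 2.1 for that $x$ shows that $|\chi^{(m)}|\preceq k$ on $W^+$, for each $m\ge1$.

Cut $W$ into at most $k^\varepsilon$ pieces of length at most $k^{-\varepsilon}$. For each piece let $P$ be the Taylor polynomial of $\chi'$ of degree $d=\lceil1/\varepsilon\rceil$ at its midpoint. Within distance $k^{-\varepsilon}$ of the midpoint the remainder is $\preceq k^{1-\varepsilon(d+1)}$, so that $|\chi'-P|\le1$.

Let $\mathcal Z$ be the set of real parts of the complex zeros of those $P$ that are not identically zero. It has at most $dk^\varepsilon$ elements and does not depend on $x$. Put $\eta=k^{-1/4+2\varepsilon}$.

Suppose that $\hat\alpha\in W$ is farther than $\eta$ from $\mathcal Z$. We have $x=\chi(\hat\alpha)$ and $J=h'(\hat\alpha)\chi'(\hat\alpha)$, so $|\chi'(\hat\alpha)|\succeq k^{1/2-\varepsilon}$ by Step 2. In particular, the polynomial $P$ of the piece containing $\hat\alpha$ is not zero. Factorizing it gives
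$$
P(\alpha)/P(\hat\alpha)=1+O(\Delta_1/\eta)=1+O(k^{-\varepsilon}),\qquad|\alpha-\hat\alpha|\le\Delta_1.
$$
The same relation then holds for $\chi'$, and it holds for $h'$ by Step 1. Consequently, in this range,
$$
\ell'(\alpha)=-h'(\alpha)\bigl(\chi(\alpha)-\chi(\hat\alpha)\bigr)=-J(\alpha-\hat\alpha)(1+O(k^{-\varepsilon})).
$$
This gives (3.2) with $\Delta=\Delta_1$.

*Step 4: near these points the curvature is large.* For each $a\in\mathcal Z$ apply Lemma 3.2 with $E=[a-2\eta,a+2\eta]\cap W^+$, $H\preceq\eta$ and $K=k^{3/4-4\varepsilon}$. The exceptional sets have total measure
$$
\preceq k^\varepsilon\,\eta\,k^{3/4-4\varepsilon}=k^{1/2-\varepsilon}.
$$
Outside them, if $\hat\alpha\in W$ is within $\eta$ of $\mathcal Z$, then
$$
\ell(\hat\alpha)-\ell(\alpha)\gtrsim k^{3/4-4\varepsilon}(\alpha-\hat\alpha)^2,\qquad|\alpha-\hat\alpha|\le\eta.
$$
Hence $J\gtrsim k^{3/4-4\varepsilon}$. Since $\eta\ge\Delta_1$, the display and Step 2 give (3.3) for $\Delta_2=k^{-3/8+5\varepsilon/2}$, and $J\Delta_2^2\gtrsim k^\varepsilon$. Taylor's theorem gives (3.2) with $\Delta=\Delta_2$, because
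$$
\Delta_2\sup_{W^+}|\ell'''|/J\preceq k^{-1/8+13\varepsilon/2}\le k^{-2\varepsilon}.
$$

*Step 5: the posterior density.* The density $\pi$ is proportional to $e^{\ell(\alpha)-\ell(\hat\alpha)}\lambda(\alpha)/\lambda(\hat\alpha)$. For $|u|\le M$ we have $|\alpha-\hat\alpha|\le\Delta$, so by (3.2) and (1.1) this expression equals
$$
e^{-u^2/2}\bigl(1+O(k^{-\varepsilon}(1+u^2))\bigr).
$$
For $|u|>M$, (3.2) and (3.3) give $\ell(\alpha)-\ell(\hat\alpha)\le-M^2/4$. By (1.1), the integral of the expression against $1+\alpha^{-1/2}$ over this range is $\lesssim e^{-M^2/4}\sqrt J/\lambda(\hat\alpha)$, and $|\log\lambda(\hat\alpha)|\preceq1$. Normalizing yields (3.1). ∎

## 4. Centers and radii

Averaging over $\alpha$ affects the center and the radius differently. The first-order displacement of the center cancels, because the posterior distribution of $\alpha$ is nearly symmetric. The radius is an upper quantile, and it grows with the additional spread.

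In this section $k,t,V,V',\sigma$ are evaluated at $\hat\alpha$ unless an argument is shown. Put
$$
\tau=J^{-1/2},\qquad\hat\rho=|V'|\tau/\sigma,\qquad\bar\sigma=\sigma\sqrt{1+\hat\rho^2}.
$$

**Theorem 4.1.** *With high probability on $\{\hat\alpha\in I_n\}$, the inequalities (1.3) and (1.4) hold, and*
$$
\|\hat\theta^H-\hat\theta^E\|\preceq k^{-\varepsilon}\tau\sqrt{kt},\tag{4.1}
$$
$$
r_E^2=V+\sigma\bigl(z+O(k^{-\varepsilon})\bigr),\qquad r_H^2=V+\bar\sigma\bigl(z+O(k^{-\varepsilon})\bigr),\tag{4.2}
$$
$$
\Pi(C^E(1)\mid X)=\Phi\bigl(z/\sqrt{1+\hat\rho^2}\bigr)+O(k^{-\varepsilon}).\tag{4.3}
$$

*Proof.* We work on the event of Theorem 3.1. There $k^{-1/2}\preceq\tau\lesssim k^{-1/4+\varepsilon/2}$, so (2.2) gives
$$
\bar\sigma\simeq|V'|\tau\simeq kt\tau.\tag{4.4}
$$

In $\hat\theta^H=\int\hat\theta_{\hat\alpha+\tau u}\,\pi(u)\,du$ we expand the integrand for $|u|\le M$. By Lemma 2.1 and (3.1),
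$$
\|\hat\theta^H-\hat\theta^E\|\preceq\sqrt{kt}\,\Bigl(\tau\Bigl|\int_{-M}^Mu\pi(u)\,du\Bigr|+\tau^2\Bigr)+n^2e^{-k^{\varepsilon/3}}.
$$
The integral is $O(k^{-\varepsilon})$ by (3.1) and the symmetry of $\varphi$. The last term is smaller than any negative power of $n$. This proves (4.1).

Let $c$ be either $\hat\theta^E$ or $\hat\theta^H$. Under the posterior distribution, $\theta_i=\hat\theta_{\alpha,i}+\sqrt{t_i(\alpha)}\,\xi_i$, with standard normal $\xi_i$ independent of each other and of $\alpha$. Thus
$$
\|\theta-c\|^2=V(\alpha)+\sum t_i(\alpha)(\xi_i^2-1)+2\sum\sqrt{t_i(\alpha)}\,\xi_i(\hat\theta_\alpha-c)_i+\|\hat\theta_\alpha-c\|^2.
$$
Condition on $u$, with $|u|\le M$. Then $\|\hat\theta_\alpha-c\|\preceq M\tau\sqrt{kt}$. By (2.2) and (4.4), the last term and $|V(\alpha)-V-V'\tau u|$ are both $\preceq\bar\sigma\tau M^2$. The third term is centered, with standard deviation $\preceq\bar\sigma Mk^{-1/2}$. These bounds are $o(k^{-2\varepsilon}\bar\sigma)$. By Chebyshev's inequality, outside an event of conditional probability $O(k^{-\varepsilon})$,
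$$
\|\theta-c\|^2=V+V'\tau u+\sum t_i(\alpha)(\xi_i^2-1)+O(k^{-\varepsilon}\bar\sigma).
$$

By the Berry–Esseen theorem, the Kolmogorov distance between the law of the sum and $N(0,\sigma^2(\alpha))$ is $\lesssim t/\sigma(\alpha)\preceq k^{-1/2}$. Furthermore, $\sigma(\alpha)/\sigma=1+O(k^{-\varepsilon})$ by (2.2). Integrating over $u$ with (3.1), we find
$$
\sup_y\bigl|\Pi(\|\theta-c\|^2\le V+y\bar\sigma\mid X)-\Phi(y)\bigr|\lesssim k^{-\varepsilon}.\tag{4.5}
$$
The Berry–Esseen bound at $\alpha=\hat\alpha$ gives the expansion of $r_E^2$. Then (4.5) gives the expansion of $r_H^2$ for $c=\hat\theta^H$, and (4.3) for $c=\hat\theta^E$.

Finally, $\bar\sigma-\sigma\ge(V'\tau)^2/(2\bar\sigma)\succeq\bar\sigma$ by (4.4). Since $z>0$, (4.2) shows that $r_H^2-r_E^2\simeq kt\tau$ and $r_E\simeq r_H\simeq\sqrt{kt}$. Hence $r_H-r_E\simeq\tau\sqrt{kt}$. The bounds on $\tau$ give (1.3), and (4.1) gives (1.4). ∎

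By (4.5), the ball around $\hat\theta^E$ with squared radius $V+z\sqrt{\sigma^2+V'^2/J}$ has posterior probability $1-\gamma+o(1)$. So the empirical Bayes ball can be corrected using only the observed information.

## 5. Credibility of the empirical Bayes ball

From now on assume that $i^p\kappa_i$ converges. After replacing $n$ by a multiple, we may take the limit to be one. For $x>0$ let $w(x)=1/(1+x^s)$ and $v=w(1-w)$. Integrals without limits are over $(0,\infty)$. Define
$$
\rho^2(\alpha)=\frac{\bigl(\int x^{2p}v\bigr)^2}{\int x^{4p}w^2\int w^2},\qquad q(\alpha)=\Phi\Biggl(\frac z{\sqrt{1+\rho^2(\alpha)\,s/(s+1)}}\Biggr)<1-\gamma.
$$
By partial integration, the numbers $m_j=\int w^j$ satisfy
$$
m_{j+1}=\Bigl(1-\frac1{js}\Bigr)m_j,\qquad\int v=\frac{m_2}{s-1},\qquad\int\log(1-w)=-sm_1.\tag{5.1}
$$
In particular, $\rho(\alpha)=1/(2\alpha)$ if $p=0$.

**Theorem 5.1.** (i) *For $[a,b]\subset(0,A)$, with high probability on $\{a\le\hat\alpha\le b\}$,*
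$$
\tfrac12-o(1)\le\Pi(C^E(1)\mid X)\le q(\hat\alpha)+o(1).
$$

(ii) *If $T(x)=\sum_{i>x}\theta_{0,i}^2$ is regularly varying with index $-2\beta$, where $0<\beta<A$, then in $P_{\theta_0}$-probability*
$$
\hat\alpha\to\beta,\qquad\Pi(C^E(1)\mid X)\to\Phi\bigl(z/\sqrt{1+\rho^2(\beta)}\bigr).
$$

(iii) *Both bounds in* (i) *are sharp. For every $\beta\in(0,A)$ and $c\in(1/2,q(\beta))$ there are truths $\theta_0^{(n)}$, with $\sup_{n,i}i^{1+2\beta}(\theta_{0,i}^{(n)})^2<\infty$, under which $\hat\alpha\to\beta$ and $\Pi(C^E(1)\mid X)\to c$ in probability.*

*Proof.* Put $g=2\log k$ and $\mathcal I=\frac12\sum g_i^2w_i^2$. Approximating sums by integrals, we have, uniformly for $\alpha$ in compact subsets of $(0,\infty)$,
$$
F\sim gkm_2,\qquad\mathcal I\sim\tfrac12g^2km_2,\qquad-V'\sim gkt\int x^{2p}v,\qquad\sigma^2\sim2kt^2\int x^{4p}w^2.
$$
Hence $\hat\rho^2\sim\rho^2(\hat\alpha)\,\mathcal I/J$. By (4.3) it remains to study $J/\mathcal I$.

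At $\hat\alpha$ we have $F=S+N$. Lemma 2.2(i) then gives $S\sim F$ and $|N|+|N'|\preceq k^{3/4}$. Differentiating the score yields
$$
J=\sum g_i^2w_i^2(1-w_i)+\tfrac12\sum g_i^2v_i(2w_i-1)\mu_i^2+\tfrac12N'.
$$
The first sum is asymptotic to $\mathcal I/s$ by (5.1), and $gS/2\sim\mathcal I$. Thus
$$
\frac J{\mathcal I}=\frac1s+(1+o(1))R(\hat\alpha)+o(1),\qquad R=\frac{\sum(g_i/g)(2w_i-1)\,g_iv_i\mu_i^2}{\sum g_iv_i\mu_i^2}.\tag{5.2}
$$

(i) The factor $2w_i-1$ is at most one, and it is positive only if $i\lesssim k$. Hence $R\le1+o(1)$ and $J/\mathcal I\le(s+1)/s+o(1)$. This gives the upper bound. The lower bound is immediate from (4.3).

(ii) Fix a small $\eta>0$. Since $\sum i^{2\beta-\eta}\theta_{0,i}^2<\infty$, for $\alpha\le\beta-\eta$ we have
$$
S\lesssim\sup_ig_iw_i^2i^{1-\eta}\preceq k^{1-\eta}.
$$
For $\beta+\eta\le\alpha\le a_n$ we have
$$
S\gtrsim(k/2)^{1+2\beta+2\eta}\bigl(T(k/2)-T(k)\bigr)\ge k^{1+\eta}.
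$$
By (2.1) and Lemma 2.2(i), $\ell'$ is positive on the first range and negative on the second, with probability tending to one. With Lemma 2.2(ii) this proves $\hat\alpha\to\beta$.

Now let $\alpha\to\beta$ along any deterministic sequence. By regular variation, the measure with masses
$$
i^{1+2\alpha}\theta_{0,i}^2\big/\bigl(k^{1+2\alpha}T(k)\bigr)
$$
at the points $i/k$ converges vaguely on $(0,\infty)$ to $2\beta$ times Lebesgue measure. Recall that $v_i\mu_i^2=w_i^2i^{1+2\alpha}\theta_{0,i}^2$, and divide both sums in $R$ by $gk^{1+2\alpha}T(k)$.

Potter's bound gives $T(2^jk)/T(k)\lesssim2^{-2\beta j+|j|/4}$ for integers $j$ with $2^jk\ge1/2$. So the indices $2^jk<i\le2^{j+1}k$ contribute $O(2^{-|j|/2})$ to either sum, and we may pass to the limit:
$$
R\to\frac{\int(2w-1)w^2}{\int w^2}=1-\frac1s.
$$
By (5.2), $J/\mathcal I\to1$ in probability.

(iii) Let $s=s(\beta)$, $k_0=k(\beta)$ and $\nu>s-1$. Choose $\mu_i^2=\nu$ for $i\le k_0$ and $\mu_i=0$ otherwise. Then $(\theta^{(n)}_{0,i})^2\lesssim\nu i^{-1-2\beta}$.

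We first show that $y=\hat k/k_0$ is bounded away from zero and infinity in probability. As $S\le\nu k_0\log k_0$, (2.1) and Lemma 2.2(i) give $\ell'>0$ wherever $k/k_0$ exceeds a large constant. If $k(\alpha)=y_0k_0$ with $y_0$ fixed, then by Chebyshev's inequality and (5.1),
$$
2\ell(\alpha)/k_0\to y_0\Bigl(\nu\int_0^{1/y_0}w-(s-1)m_1\Bigr)
$$
in probability. The limit is positive for small $y_0$. On the other hand, if $k(\alpha_\eta)=\eta k_0$, then $\sup_{\alpha\ge\alpha_\eta}2\ell(\alpha)\le\sum w_i(\alpha_\eta)Y_i^2$. The right side has mean at most $(1+\nu+o(1))m_1\eta k_0$. Markov's inequality with $\eta\downarrow0$ proves the claim about $y$.

It follows that $\hat\alpha\to\beta$. The relation $S\sim F$ shows that $y$ converges in probability to the unique solution $y_\nu$ of $\nu\int_0^{1/y_\nu}v=m_2$. Therefore
$$
R(\hat\alpha)\to\int_0^{1/y_\nu}(2w-1)v\Big/\int_0^{1/y_\nu}v.
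$$
This limit is continuous in $\nu$. By (5.1) it tends to $-1/s$ as $\nu\downarrow s-1$, and it tends to $1$ as $\nu\to\infty$. So every number in $(0,1+1/s)$ occurs as the limit of $J/\mathcal I$. ∎

For $\gamma=0.05$ and $p=0$, the limit in (ii) is $0.769$, $0.878$ and $0.929$ for $\beta=1/4$, $1/2$ and $1$. In the simulation example of [6], with the Volterra operator ($p=1$) and $\theta_{0,i}=i^{-3/2}\sin i$, it is $0.88$.

## 6. Frequentist coverage

The radii agree to first order, so the two coverages can differ only if the truth lies close to the boundary of the balls. Under the prior this is the typical case. For $\Pi_\alpha$-almost every truth, the strong law and partial summation give $T(x)\sim x^{-2\alpha}/(2\alpha)$. Bayes' rule, Theorem 5.1(ii) and dominated convergence then yield
$$
\int P_\theta\bigl(\theta\in C^E(1)\bigr)\,d\Pi(\theta)\to\int_0^A\Phi\bigl(z/\sqrt{1+\rho^2(\alpha)}\bigr)\lambda(\alpha)\,d\alpha<1-\gamma.
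$$
For $C^H(1)$ the same average is exactly $1-\gamma$. The domination in Theorem 1.1 is therefore strict. It can also decide whether the nominal level is attained at a fixed truth.

**Theorem 6.1.** *Let $\kappa_i=1$ and $\theta_{0,i}^2=i^{-1-2\beta}$, with $0<\beta<A$. Put $\omega^2=1-1/(12\beta)+1/(6\beta^2)$. Then*
$$
P_{\theta_0}\bigl(\theta_0\in C^E(1)\bigr)\to\Phi\Bigl(\frac z\omega\Bigr),\qquad P_{\theta_0}\bigl(\theta_0\in C^H(1)\bigr)\to\Phi\Bigl(\frac z\omega\sqrt{1+\frac1{4\beta^2}}\Bigr).
$$
*The second limit exceeds $1-\gamma$ for every $\beta$. The first is below $1-\gamma$ if and only if $\beta<2$.*

For $\beta=1/2$ and $\gamma=0.05$ the limits are $0.910$ and $0.971$.

*Proof.* The proof of Theorem 5.1 shows that $\hat\alpha\to\beta$ and $J/\mathcal I\to1$ in probability, and that $|F-S|\preceq k^{3/4}$ at $\hat\alpha$ with probability tending to one. All terms of
$$
F-S=\sum g_iw_i^2\bigl(1-i^{2(\hat\alpha-\beta)}\bigr)
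$$
have the same sign, and those with $2\le i\le k$ give $|F-S|\gtrsim k|\hat\alpha-\beta|$. Hence $|\hat\alpha-\beta|\preceq k^{-1/4}$. In particular, $\hat k\sim k(\beta)$, and Lemma 2.1 applies between $\beta$ and $\hat\alpha$.

From here on we evaluate at $\beta$, where $\mu_i^2=w_i/(1-w_i)$, $F=S$ and $\operatorname{var}N\lesssim\mathcal I$. Expanding $\ell'$ gives
$$
\hat\alpha-\beta=-\frac N{2\mathcal I}(1+o_P(1))=O_P(\mathcal I^{-1/2}).
$$

Consider
$$
D(\alpha)=n\|\hat\theta_\alpha-\theta_0\|^2-nV(\alpha)=\sum\bigl((w_i(\alpha)Y_i-\mu_i)^2-w_i(\alpha)\bigr).
$$
Direct computation gives
$$
D(\beta)=\sum\bigl(w_i^2(Z_i^2-1)-2v_i\mu_iZ_i\bigr),\qquad D'(\beta)=\sum g_iv_i-2\sum g_iv_iY_i(w_iY_i-\mu_i).
$$
The variable $Y_i(w_iY_i-\mu_i)$ has mean zero and variance at most $3w_i/(1-w_i)$. The last sum is therefore $O_P(\sqrt{\mathcal I})$, and $D'(\beta)=(1+o_P(1))\,gk\int v$.

Since $n\|\hat\theta_\beta-\theta_0\|^2=O_P(k)$, Lemma 2.1 and (2.2) give $|D''|\preceq k$ between $\beta$ and $\hat\alpha$, with probability tending to one. With $\rho=1/(2\beta)$ and $\rho_i=\rho g_i/g$, Taylor's theorem yields
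$$
D(\hat\alpha)=\sum\bigl((w_i^2-\rho_iv_i)(Z_i^2-1)-2(1+\rho_i)v_i\mu_iZ_i\bigr)+o_P(\sqrt k).
$$
The summands are independent and centered, and their third absolute moments add up to $O(k)$. By (5.1), the variance of the sum divided by $n^2\sigma^2\sim2km_2$ tends to
$$
\frac{\int(w^2-\rho v)^2+2(1+\rho)^2\int w^3(1-w)}{m_2}=\frac{6s^2-13s+11}{6(s-1)^2}=\omega^2.
$$
Lyapunov's theorem shows that $D(\hat\alpha)/(n\sigma)$ converges in distribution to $N(0,\omega^2)$. With (4.2) this gives the first limit.

By (4.1), $\|\hat\theta^H-\theta_0\|^2-\|\hat\theta^E-\theta_0\|^2=o_P(\sigma)$. Since $\hat\rho\to\rho$, (4.2) gives the second limit as well. Finally, $\omega^2<1+1/(4\beta^2)$ for all $\beta$, and $\omega>1$ if and only if $\beta<2$. ∎

## 7. Earlier work

The closest results treat the two methods in parallel. For the present priors, [6] obtains contraction rates for both, [14] and [15] prove coverage of polished tail truths after a large blow-up, and [16] gives counterexamples. Parallel results for other priors are in [11], [12] and [13]. These papers determine radii up to constant or slowly growing factors, which cannot detect the inclusion (1.2) or the loss of mass in (4.3). The paper [10] studies merging of the two posterior distributions: weakly in general, and in total variation for parametric models.

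It is classical that plug-in intervals neglect the uncertainty in the hyperparameter; see [7] and [8]. The term $V'^2/J$ in Section 4 is a variance correction of the kind derived in [4]. For a single coordinate in those models the correction becomes negligible as the number of groups grows. For a ball it changes the limiting level, even when $\hat\alpha$ is consistent. The normal approximation of $\|\theta-\hat\theta_\alpha\|^2$ for a fixed Gaussian prior, which we use in Sections 4 and 6, goes back to [1] and [2].

Deterministic bounds on the estimated regularity are given in [6], and for interpolation in [3]. Lemma 2.2 follows the approach of [6] through the sign of the score. Bernstein–von Mises theorems under misspecification, such as [5], assume a nondegenerate quadratic expansion at a pseudo-true value. Theorem 3.1 assumes neither such a value nor such an expansion. The idea that a random linear perturbation isolates an optimum is that of the isolation lemma in [9]. Lemma 3.2 itself is a quantitative form of the fact that convex functions are twice differentiable almost everywhere, and we claim no novelty for it.

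## References

[1] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

[2] Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

[3] Karvonen, T. (2022). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. arXiv:2203.05400.

[4] Kass, R. E. and Steffey, D. (1989). Approximate Bayesian inference in conditionally independent hierarchical models (parametric empirical Bayes models). *J. Amer. Statist. Assoc.* **84** 717–726.

[5] Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* **6** 354–381.

[6] Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* **164** 771–813.

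[7] Laird, N. M. and Louis, T. A. (1987). Empirical Bayes confidence intervals based on bootstrap samples. *J. Amer. Statist. Assoc.* **82** 739–750.

[8] Morris, C. N. (1983). Parametric empirical Bayes inference: Theory and applications. *J. Amer. Statist. Assoc.* **78** 47–55.

[9] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

[10] Petrone, S., Rousseau, J. and Scricciolo, C. (2014). Bayes and empirical Bayes: Do they merge? *Biometrika* **101** 285–302.

[11] Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45** 833–865.

[12] Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

[13] Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* **9** 2475–2527.

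[14] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

[15] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Rejoinder to discussions of "Frequentist coverage of adaptive nonparametric Bayesian credible sets". *Ann. Statist.* **43** 1463–1470.

[16] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* **166** 36–51.
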